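# ON THE NONCONVERGENCE OF MIEHLE'S ALGORITHM AND A LOWER BOUND FOR THE HYPERBOLOID APPROXIMATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

In 1993, J. B. Rosen and G. L. Xue showed that the Hyperboloid Approximation Procedure (HAP) for Euclidean multifacility location converges for every perturbation $\epsilon>0$. At $\epsilon=0$ the procedure becomes W. Miehle's algorithm of 1958, whose limit was known to be nonoptimal in some cases. In this paper, we show that there may be no limit at all. We construct a planar instance with 14 new facilities and an open set of initial points from which the objective values tend to the minimum while the iterates oscillate forever. The instance necessarily has more than one optimal solution. On it, the path of the HAP from these initial points has length at least of order $\log(1/\epsilon)$. More generally, for any continuous vector field on a compact set there is a planar instance on which Miehle's algorithm, from an open set of initial points, follows the field to a prescribed accuracy, after rescaling and in logarithmic time. The results hold for the simultaneous iteration and, with a suitable numbering of the facilities, for the Gauss-Seidel iteration.

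---

In the Euclidean multifacility location (EMFL) problem, $n$ new facilities are placed among $m$ existing ones so as to minimize a weighted sum of distances. Given points $a_1,\dots,a_m\in\mathbb R^d$ and nonnegative weights $w_{ji}$ and $v_{jk}$, one minimizes

$$f(x)=\sum_{j=1}^n\sum_{i=1}^m w_{ji}\|x_j-a_i\|+\sum_{j<k}v_{jk}\|x_j-x_k\|\tag{1}$$

over $x=(x_1,\dots,x_n)$. Two facilities are *linked* if the weight between them is positive. An instance is *fully chained* if a path of links joins every new facility to an existing one.

Miehle (1958) adapted the single facility iteration of Weiszfeld (1937) to this problem. His iteration breaks down when linked facilities coincide. Eyster, White and Wierwille (1973) therefore applied it to

$$f_\epsilon(x)=\sum_{j,i}w_{ji}\sqrt{\|x_j-a_i\|^2+\epsilon}+\sum_{j<k}v_{jk}\sqrt{\|x_j-x_k\|^2+\epsilon},\tag{2}$$

which gives the HAP.

For fixed $\epsilon>0$, convergence is well understood. Morris (1981) established it for the Gauss-Seidel form. Rosen and Xue (1993) established it for both forms, on every fully chained instance and from every initial point. Frenk and Kleijn (1994) treated perturbed $l_p$ distances with $1\le p\le2$, and Beck (2015) obtained $\epsilon$-dependent rates for the related reweighted least squares method.

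Less is known for $\epsilon=0$. Ostresh (1977) proved descent, and Radó (1988) noted that convergence was open. The work closest to ours is that of Rosen and Xue (1992), whose examples converge to, or stop at, a nonoptimal point. Those examples show that the perturbation is needed to make the limit optimal. They leave open whether it is needed for a limit to exist, and we know of no earlier answer.

One might expect a limit always to exist. The function $f$ is convex and semialgebraic, and bounded sequences generated by a wide class of descent methods converge on such functions (Attouch, Bolte and Svaiter 2013). Bolte and Pauwels (2022) and Bolte, Combettes and Pauwels (2022) found nonconvergent iterates for several other convex minimization methods. Their objectives, however, are built by interpolating infinitely many prescribed level sets, a freedom that (1) does not offer.

We show that Miehle's algorithm can fail to converge on an open set of initial points, even though it is defined at every step and $f(x^s)-\min f=O(1/s)$. On the same instance, the HAP carries a facility across a fixed strip at least $c\log(1/\epsilon)-C$ times before it settles. So the convergence theorems of Rosen and Xue (1993) cannot be extended to $\epsilon=0$, even if optimality of the limit is given up. Nor can they be supplemented by a bound on the path length that is uniform in $\epsilon$.

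Both facts follow from a theorem stating that the algorithm can approximately follow any continuous vector field while it approaches the optimal set. This theorem is in the spirit of Smale's (1976) result on competing species, although the construction is different.

Section 1 states the algorithms and constructs the instances. Section 2 analyzes one iteration. Section 3 proves the theorem on vector fields, and Section 4 deduces nonconvergence and the lower bound.

## 1. THE ALGORITHMS AND THE INSTANCES

Write $x_P$ for the location of a facility $P$, new or existing, and $w_{PP'}$ for the weight of a link. Let $d_{PP'}=(\|x_P-x_{P'}\|^2+\epsilon)^{1/2}$. The Miehle transformation of a new facility $P$ is

$$T^\epsilon_P(x)=x_P+\frac{F_P}{D_P},\qquad F_P=\sum_{P'}w_{PP'}\frac{x_{P'}-x_P}{d_{PP'}},\qquad D_P=\sum_{P'}\frac{w_{PP'}}{d_{PP'}},\tag{3}$$

where the sums run over the facilities linked to $P$. It is a convex combination of their locations. We call $F_P$ the *force* on $P$, and we write $T_P$ for $T_P^0$.

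**Algorithm HAP.** Obtain $x^{s+1}$ by replacing every $x_P^s$ with $T_P^\epsilon(x^s)$.

**Algorithm GSHAP.** Obtain $x^{s+1}$ from $x^s$ by applying (3) once to each new facility, in the order of their numbering, always using the latest locations.

For $\epsilon=0$ these are the two forms of Miehle's algorithm. From now on $d=2$ and $x_P=(\xi_P,\zeta_P)$. We put $e=(1,0)$ and write $|\cdot|$ for the maximum norm on $\mathbb R^N$.

Let $X$ be a *quadratic* vector field on $\mathbb R^N$, meaning that its components are polynomials of degree at most two. Let $K\subset\mathbb R^N$ be compact, and let $M\ge1$ bound $|u|$ and $|X(u)|$ on $K$. Fix $0<\eta\le1/(10M)$. For $y=(y_0,\dots,y_N)$ with $y_0>0$ and $1\le j\le N$, define

$$u_j(y)=\frac{y_j-y_0}{\eta y_0},\qquad Q_0(y)=y_0^2,\qquad Q_j(y)=y_0^2\big(1-\eta X_j(u(y))\big).\tag{4}$$

Each $Q_i$ is a quadratic form in $y$. If $u(y)\in K$, then $y_i/y_0$ and $Q_i(y)/y_0^2$ lie in $[0.9,1.1]$. Put $\sigma_0=1$ and $\sigma_1=\dots=\sigma_N=-1$.

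**Proposition 1.** *There are real numbers $\beta_{ijl}$ such that, for $0\le i\le N$,*

$$Q_i(y)=\frac{\sigma_i}{2}\sum_{0\le j\le l\le N}\beta_{ijl}\left[\Big(y_i-\frac{y_j+y_l}{4}\Big)^2-y_i^2\right].\tag{5}$$

**Proof.** Fix $i$. The linear forms $t_j=y_i-y_j/2$, $0\le j\le N$, are a basis of the linear forms. Hence the squares of $(t_j+t_l)/2=y_i-(y_j+y_l)/4$ span all quadratic forms. The bracket with $j=l=i$ equals $-3y_i^2/4$. So the span of the brackets contains $y_i^2$, and therefore contains all these squares. ∎

The instance depends on two more small parameters, $\omega$ and $\lambda$. Its 12 existing facilities are

$$(0,\pm1),\quad(1,\pm1),\quad(-1,\pm1),\quad(\pm1,0),\quad(\pm2,0),\quad(\pm1/\lambda,0).$$

Its new facilities are numbered in the following order:

- the *sensors* $S_{jl}$, $0\le j\le l\le N$;
- the *sliders* $B_1,\dots,B_N$;
- the facilities $R_0,\dots,R_N$, followed by $L_0,\dots,L_N$. We call $R_i$ and $L_i$ the *members of pair $i$*.

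The links are as follows. Weights of links with the same two ends are added.

**(a)** $R_i$ is linked to $L_i$, $R_i$ to $(1/\lambda,0)$, and $L_i$ to $(-1/\lambda,0)$, each with weight 1. Each member of pair $i$ is linked to each of $(\sigma_i,\pm1)$ with weight $1/2$.

**(b)** $S_{jl}$ is linked to each of $R_j,L_j,R_l,L_l$ with weight $\lambda\omega/2$, counted twice if $j=l$.

**(c)** For every $i$, $S_{jl}$ has a link of weight $\lambda\omega^2|\beta_{ijl}|$. It goes to $R_i$ if $\beta_{ijl}>0$ and to $L_i$ if $\beta_{ijl}<0$.

**(d)** $B_j$ is linked to each of $R_j,L_j,R_0,L_0$ with weight $\lambda\omega/2$, and to each of $(\pm1,0)$ with weight $\lambda\omega$.

**(e)** For each link of type (b), (c) or (d) at a member of pair $i$, that member has a link of the same weight to $(2\sigma_i,0)$. For each link from a sensor to pair $i$, the sensor has a link of the same weight to $(-\sigma_i,0)$. We call these links *counterweights*.

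**(f)** A sensor $S$ is linked to each of $(0,\pm1)$ with weight $W_S$, the total weight of its links to pairs.

Links of types (b)–(f) are called *light*. Every new facility is linked to an existing one, so the instance is fully chained.

**Proposition 2.** *Place both members of each pair $i$ at $(\sigma_i,0)$, every sensor at $(0,0)$, and the sliders anywhere on $(-1,1)\times\{0\}$. Every such configuration minimizes $f$.*

**Proof.** Use $e$ as the subgradient of the norm at $x_{R_i}-x_{L_i}=0$. It cancels the pull of $(1/\lambda,0)$ on $R_i$ and that of $(-1/\lambda,0)$ on $L_i$. The vertical pulls cancel in pairs. Each horizontal light link at a member or a sensor cancels against its counterweight. Each slider is pulled with weight $2\lambda\omega$ in both directions. Thus $0\in\partial f$. ∎

For a sensor $S$, let $W_{Si}$ be the total weight of its links to pair $i$, and define

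$$b_S(y)=\frac{\sum_iW_{Si}y_i}{2W_S},\qquad q_i(y)=\frac{\omega^2\sigma_i}{2}\sum_{j\le l}\beta_{ijl}\big[(y_i-b_{S_{jl}}(y))^2-y_i^2\big].\tag{6}$$

These forms do not depend on $\lambda$. As $\omega\to0$, the form $b_{S_{jl}}$ tends to $(y_j+y_l)/4$, so $q_i/\omega^2$ tends to $Q_i$. We fix $\omega$ so small that

$$|q_i(y)-\omega^2Q_i(y)|\le\eta^2\omega^2y_0^2\quad\text{whenever }u(y)\in K,\tag{7}$$

and so small that the light links at any member have total weight at most $\eta^2\lambda/10$. The parameter $\lambda$ is chosen last.

Informally, the construction works as follows. Pair $i$ lies at a small height $y_i$. The links (c) hold its members a distance of about $\lambda q_i(y)$ apart, and by (3) this distance acts as the step size of the pair. The heights therefore decay at relative rates proportional to $Q_i(y)$, and their ratios follow $X$. The sliders turn these ratios into horizontal positions, which do not shrink with $y$.

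## 2. PRELIMINARY ESTIMATES AND AN INVARIANCE PROPERTY

For a configuration $x$, define $p_i$, $r_i$ and $\tau_i$ by

$$p_i=\tfrac12(\xi_{R_i}+\xi_{L_i})-\sigma_i,\qquad x_{R_i}-x_{L_i}=(r_i,\;r_i\tau_i).$$

For the HAP, let $y_i=(\zeta_{R_i}+\zeta_{L_i})/2$ and $\mu=1$. For the GSHAP, let $y_i=\zeta_{L_i}$ and $\mu=2$. In both cases put $A=y_0$.

All forces below are computed with $\epsilon=0$. Write $e+G_{R_i}$ and $-e+G_{L_i}$ for the forces on $R_i$ and $L_i$ from all links except the one joining them. Superscripts $h$ and $v$ denote horizontal and vertical components. Put

$$\gamma_i(x)=\frac{G^v_{R_i}-G^v_{L_i}}2,\qquad \Xi_j(y)=\frac{y_j-y_0}{y_j+y_0},\qquad Z_j(\xi,y)=\frac{(1-\xi)y_j+(1+\xi)y_0}{4}.$$

We call $x$ *regular* if, for all pairs, sensors and sliders,

$$0<A\le\lambda^2,\qquad r_i>0,\tag{8}$$

$$\|x_S-(0,b_S(y))\|\le\lambda A,\qquad\|T_S(x)-x_S\|\le\lambda A^3,\tag{9}$$

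$$|\xi_{B_j}-\Xi_j(y)|\le\lambda,\qquad|\zeta_{B_j}-Z_j(\xi_{B_j},y)|\le A^2,\tag{10}$$

$$|p_i|\le A^2,\qquad|r_i-\lambda q_i(y)|\le\lambda^{5/4}A^2,\tag{11}$$

$$|\tau_i|\le A,\qquad|\tau_i-\gamma_i(x)|\le\lambda^{2/3}A.\tag{12}$$

**Throughout this section, $x$ is regular, $u(y)\in K$, and $0\le\epsilon\le A^{14}$.** A superscript $+$ marks values after one iteration of either algorithm. Constants in $O(\cdot)$ may depend on $X,K,\eta,\omega$, but not on $\lambda$, $x$ or $\epsilon$. Each statement is asserted for all sufficiently small $\lambda$.

By (7) and (11), $r_i$ lies between two positive constant multiples of $\lambda A^2$. The members of pair $i$ are at $(\sigma_i+O(A^2),\,y_i+O(A^3))$. Every slider has $|\xi|\le0.1$, and every new facility has ordinate in $[0,2A]$.

We first dispose of $\epsilon$. Suppose that every link has length at least a constant multiple of $\lambda A^2$. This holds at $x$, and the proof of Lemma 2 shows that it holds during a Gauss-Seidel iteration. Then $\epsilon$ changes each coefficient $w_{PP'}/d_{PP'}$ by a factor $1+O(\epsilon\lambda^{-2}A^{-4})$. Since all links have length $O(1/\lambda)$,

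$$\|T_P^\epsilon-T_P\|=O(\epsilon\lambda^{-3}A^{-4})=O(\lambda A^8).\tag{13}$$

This is dominated by every error term in the update formulas below, the smallest of which is of order $\lambda r_i^2A$. We may therefore derive those formulas with $\epsilon=0$.

We also use the following expansion. A link with horizontal extent $\ell\ge1/2$ and vertical extent $t=O(A)$ has length $\ell(1+O(A^2))$. The horizontal component of its unit vector has absolute value

$$1-\frac{t^2}{2\ell^2}+O(A^4).\tag{14}$$

**Lemma 1.** *Each sensor satisfies*

$$x_S^+=\tfrac12\big(x_S+(0,b_S(y))\big)+O(A^2).\tag{15}$$

*If the slider $B_j$ is at $(\xi,\zeta)$, then for some $\kappa\in[A^2/10,A^2/2]$,*

$$\xi^+=\xi-\kappa(\xi-\Xi_j(y))+O(A^3),\qquad\zeta^+=Z_j(\xi,y)+O(A^3).\tag{16}$$

**Proof.** Sensors and sliders are numbered first and are not linked to one another. Both algorithms therefore update them from $x$.

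At a sensor, the links to pairs and their counterweights exert the force $2W_S[(0,b_S-\zeta_S)+O(A^2)]$. The links (f) exert $2W_S[(-\xi_S,0)+O(A^2)]$. Also $D_S=4W_S(1+O(A))$. This gives (15).

For the slider, put $\ell=1+\xi$ and $\ell'=1-\xi$. Up to factors $1+O(A^2)$, the coefficients in (3) total $\lambda\omega/\ell$ for pair $j$, and the same for $(-1,0)$. They total $\lambda\omega/\ell'$ for pair 0, and the same for $(1,0)$. Averaging the ordinates gives the formula for $\zeta^+$. We also obtain $D_{B_j}=4\lambda\omega(1+O(A^2))/(\ell\ell')$.

By (14), the horizontal force divided by $\lambda\omega$ is

$$\frac{(\zeta-y_j/2)^2+y_j^2/4}{\ell^2}-\frac{(\zeta-y_0/2)^2+y_0^2/4}{\ell'^2}+O(A^4).$$

By (10), replacing $\zeta$ with $Z_j$ costs $O(A^3)$. Since $Z_j-y_j/2=\ell(y_0-y_j)/4$ and $Z_j-y_0/2=\ell'(y_j-y_0)/4$, the two terms containing $\zeta$ then cancel. Hence

$$\xi^+-\xi=\frac{\ell\ell'}{16}\Big(\frac{y_j^2}{\ell^2}-\frac{y_0^2}{\ell'^2}\Big)+O(A^3)=\kappa(\Xi_j-\xi)+O(A^3),$$

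where $\kappa=(y_j+y_0)(y_j/\ell+y_0/\ell')/16$ lies in the stated range. ∎

**Lemma 2.** *Fix a pair $i$, and omit the index from $p,r,\tau,\gamma$. Each member moves a distance $O(\lambda^{5/3}A^3)$, and*

$$y_i^+=y_i-\mu\lambda r\,y_i(1+\vartheta),\qquad|\vartheta|\le2\eta^2,\tag{17}$$

$$p^+=(1-r)p+O(\lambda rA^2),\qquad r^+=r+r(\lambda q_i(y)-r)+O(\lambda^{4/3}rA^2).\tag{18}$$

*For the GSHAP, $\tau^+=O(\lambda A)$. For the HAP,*

$$|\tau^+-\gamma(x)|\le(1-r)|\tau-\gamma(x)|+O(\lambda rA).\tag{19}$$

**Proof.** Write $R=R_i$ and $L=L_i$. We claim that, for $P\in\{R,L\}$,

$$\begin{gathered}G_P^h=-(\xi_P-\sigma_i)+O(\lambda A^2),\qquad|G_P^v+\lambda y_i|\le\eta^2\lambda y_i,\\ G_R^h-G_L^h=-r+\lambda q_i(y)+O(\lambda^2A^2).\end{gathered}\tag{20}$$

The links to $(\sigma_i,\pm1)$ exert the horizontal force $-(\xi_P-\sigma_i)+O(A^4)$. Their vertical force is smooth, odd in $\zeta_P$, even in $\xi_P-\sigma_i$, and zero when $\xi_P=\sigma_i$. It is therefore $O(A^5)$.

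The link to $(\pm1/\lambda,0)$ exerts the force $(\pm1+O(\lambda^2A^2),\,-\lambda y_i(1+O(\lambda)))$.

The light links have slopes at most $4A$ in absolute value, so their total vertical force is at most $0.4\eta^2\lambda A$ in absolute value. By (14), each of them together with its counterweight exerts a horizontal force $O(\lambda A^2)$. This proves the first line of (20).

The links (b) and (d) and their counterweights have equal weights at $R$ and $L$. They contribute $O(\lambda r)=O(\lambda^2A^2)$ to $G_R^h-G_L^h$. By (9) and (14), a link (c) of weight $w$ to a sensor $S$, together with its counterweight, exerts the horizontal force

$$\frac{w\sigma_i}2\big[(y_i-b_S)^2-y_i^2+O(\lambda A^2)\big].$$

Summing and using (6) completes the proof of (20). By Lemma 1, the same argument applies after the sensors and sliders have moved, as is needed for the GSHAP.

From (20) and (12) we get $\gamma=O(\lambda A)$ and $\tau=O(\lambda^{2/3}A)$. Let $z=x_R-x_L$ and $\rho=\|z\|$. Then $D_P=1/\rho+H_P$ with $H_P=1+O(\lambda)$. With the upper sign for $R$ and the lower for $L$, formula (3) reads

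$$T_P(x)-x_P=\frac{\rho G_P\mp(z-\rho e)}{1+\rho H_P}.$$

Here $z-\rho e=(O(r\tau^2),\,r\tau)$ and $\rho=r(1+O(r))$. Also $(1+\rho H_P)^{-1}=1-r+O(\lambda r)$. So an update of $P$ at separation $(r,r\tau)$ gives

$$\begin{aligned}\xi_P^+-\xi_P&=rG_P^h+O(\lambda^{4/3}rA^2),\\ \zeta_P^+-\zeta_P&=r\big(G_P^v\mp(1-r)\tau\big)+O(\lambda r^2A).\end{aligned}\tag{21}$$

Both displacements are $O(\lambda^{5/3}A^3)$.

*The HAP.* Formula (21) applies to both members. Together with (20), it gives (17) and (18). It also gives

$$r^+\tau^+=r\big[2\gamma-(1-2r)\tau\big]+O(\lambda r^2A)=r\big[\gamma-(1-2r)(\tau-\gamma)\big]+O(\lambda r^2A).$$

By (18) and (11), $r^+/r=1+O(\lambda^{1/4}r)$. Therefore

$$\tau^+-\gamma=-\big(1-2r+O(\lambda^{1/4}r)\big)(\tau-\gamma)+O(\lambda rA),$$

which implies (19).

*The GSHAP.* Formula (21) applies first to $R$. The separation then becomes $(\tilde r,\tilde r\tilde\tau)$, where

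$$\tilde r=r(1+O(A^2)),\qquad\tilde r\tilde\tau=rG_R^v+O(r^2A).$$

In particular $\tilde\tau=O(\lambda A)$. The vector $G_L$ does not depend on $x_R$ or on the other pairs, so (21) applies to $L$ with $\tilde r,\tilde\tau$ in place of $r,\tau$. Replacing $\tilde r$ by $r$ in the horizontal formula costs only $O(rA^4)$, and (18) follows as before. The vertical formula gives

$$\zeta_L^+-\zeta_L=r(G_L^v+G_R^v)+O(r^2A).$$

This proves (17). Finally, $r^+\tau^+=\tilde r\tilde\tau-(\zeta_L^+-\zeta_L)=O(\lambda rA)$. ∎

**Lemma 3.** *The point $x^+$ is regular.*

**Proof.** By (17), $y^+-y=O(\lambda^2A^3)$ and $0<A^+<A$. By (18), $r_i^+>0$. So (8) persists. The right-hand sides of (9)–(12) decrease by at most a fraction $O(\lambda^2A^2)$, which is $O(\lambda r_i)$ for every $i$.

*Sensors.* By (15), $\|x_S^+-(0,b_S(y^+))\|\le\lambda A/2+O(A^2)\le\lambda A^+$.

The map $T_S$ does not depend on $\lambda$. Near the configurations of Proposition 2, it is a smooth function of $x_S$ and of the locations of the pairs. At those configurations $F_S=0$, $\partial F_S/\partial x_S=-2W_SI$ and $D_S=4W_S$, so $\partial T_S/\partial x_S=I/2$. Using (13), (9) and Lemma 2, we get

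$$\begin{aligned}\|T_S(x^+)-x_S^+\|&\le\|T_S(x^+)-T_S(x)\|+O(\lambda A^8)\\&\le(\tfrac12+O(A))\lambda A^3+O(\lambda^{5/3}A^3)\le\lambda(A^+)^3.\end{aligned}$$

*Sliders.* We have $\Xi_j(y^+)-\Xi_j(y)=O(\lambda^2A^2)$ and $A^3\le\lambda^2A^2$. By (16),

$$|\xi^+-\Xi_j(y^+)|\le(1-A^2/10)\lambda+O(\lambda^2A^2)\le\lambda.$$

Also $\xi^+-\xi=O(A^2)$, so $|\zeta^+-Z_j(\xi^+,y^+)|=O(A^3)\le(A^+)^2$.

*Pairs.* By (18), and because $q_i(y^+)-q_i(y)=O(\lambda rA^2)$,

$$|p^+|\le\big(1-r+O(\lambda r)\big)A^2,\qquad|r^+-\lambda q_i(y^+)|\le\big(1-r+O(\lambda^{1/12}r)\big)\lambda^{5/4}A^2.$$

So (11) persists. Lemma 2 gives $\tau^+=O(\lambda^{2/3}A)$, which implies the first inequality in (12). The vertical estimates in the proof of (20) now give $\gamma(x^+)=O(\lambda A)$. For the GSHAP, this and $\tau^+=O(\lambda A)$ imply the second inequality in (12).

For the HAP, we show that $\gamma(x^+)-\gamma(x)=O(\lambda rA)$ by splitting $\gamma$ into three parts.

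1. The links to $(\sigma_i,\pm1)$ contribute $O(A^5)=O(\lambda rA)$ at both $x$ and $x^+$.
2. The links to a slider have equal weights at $R$ and $L$. The vertical component of the unit vector toward the slider has derivative $O(A)$ in the member's abscissa and $O(1)$ in its ordinate. These links therefore contribute $O(\lambda rA)$ at both $x$ and $x^+$.
3. Each remaining link is light or has length of order $1/\lambda$. Their contribution is an $O(\lambda)$-Lipschitz function of the locations of the members and the sensors. These move by $O(\lambda A^3)$, by Lemma 2 and (9). The contribution thus changes by $O(\lambda^2A^3)=O(\lambda rA)$.

Combining this with (19) gives

$$|\tau^+-\gamma(x^+)|\le\big(1-r+O(\lambda^{1/3}r)\big)\lambda^{2/3}A\le\lambda^{2/3}A^+.\qquad∎$$

## 3. SIMULATION OF A VECTOR FIELD

We now show that both algorithms carry out Euler's method for $\dot u=X(u)$, with a small error in the field and with steps of order $1/s$. Thus $s$ iterations correspond to a time of order $\log s$.

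**Theorem 1.** *Let $X:\mathbb R^N\to\mathbb R^N$ be continuous, let $u^*$ be an interior point of a compact set $K$, and let $\delta>0$. There exist a fully chained planar instance with 12 existing facilities, a numbering of its new facilities, $N$ distinguished new facilities, a nonempty open set $U$ of initial points, and constants $\eta,c,C>0$ with the following property.*

*Run the HAP or the GSHAP from $x^0\in U$ with $\epsilon\ge0$, and let $\xi^s\in\mathbb R^N$ list the abscissae of the distinguished facilities in $x^s$. There are points $u^0,u^1,\dots$, with $u^0\in K$ and $|u^0-u^*|<\delta$, for which the following holds. Whenever $u^0,\dots,u^s\in K$ and $\epsilon\le c(s+1)^{-7}$, no linked facilities coincide in $x^s$, both $x^{s+1}$ and $u^{s+1}$ are defined, and*

$$u^{s+1}=u^s+h_s\big(X(u^s)+g^s\big),\qquad|g^s|\le\delta,\qquad\frac c{s+1}\le h_s\le\min\Big\{\delta,\frac1{s+1}\Big\},\tag{22}$$

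$$\Big|\frac2\eta\,\xi^s-u^s\Big|\le\delta,\qquad f(x^s)-\min f\le\frac C{s+1}.\tag{23}$$

**Proof.** Suppose first that $X$ is quadratic. Use the instance of Section 1 with $15M^2\eta\le\min\{\delta,1\}$. Distinguish the sliders, and let $u^s$ be the value of $u(y)$ at $x^s$.

*The initial points.* Take $y$ with $y_0=\lambda^2/2$ and $u(y)=u^*$. Place $R_i$ and $L_i$ at $(\sigma_i\pm\lambda q_i(y)/2,\,y_i)$, and place $B_j$ at $(\Xi_j,Z_j(\Xi_j,y))$.

The derivation of (15) did not use the second inequality in (9). It shows that $x_S\mapsto T_S(x)$ maps the closed disc of radius $\lambda A/2$ about $(0,b_S(y))$ into itself. Place $S$ at a fixed point of this map, which exists by Brouwer's theorem.

At the resulting configuration $\tau_i=0$ and $\gamma_i=O(\lambda A)$, and the two definitions of $y$ agree. All of (8)–(12) hold strictly. Let $U$ be an open neighborhood on which, for both algorithms, $x$ is regular, $A>\lambda^2/4$, $u(y)\in K$ and $|u(y)-u^*|<\delta$.

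*One iteration.* Let $x$ and $\epsilon$ satisfy the assumptions of Section 2, and put $h=\mu\lambda^2\omega^2A^2$. For small $\lambda$ we have $h\le\eta$. By (7) and (11), $r_i/(\lambda\omega^2A^2)$ differs from $Q_i(y)/A^2$ by at most $2\eta^2$. So (17) gives

$$y_i^+/y_i=1-h\big(Q_i(y)/A^2+\vartheta_i\big),\qquad|\vartheta_i|\le5\eta^2.$$

Substituting (4), we obtain

$$u_j^+-u_j=h\,\frac{1+\eta u_j}{1-h(1+\vartheta_0)}\Big(X_j(u)+\frac{\vartheta_0-\vartheta_j}{\eta}\Big).$$

The right-hand side differs from $hX_j(u)$ by at most $15M^2\eta h\le\delta h$. Moreover $h^+=h(1-h(1+\vartheta_0))^2$, and therefore

$$1\le1/h^+-1/h\le3.\tag{24}$$

Since $\Xi_j=\eta u_j/(2+\eta u_j)$, inequality (10) gives

$$|2\xi_{B_j}/\eta-u_j|\le M^2\eta+2\lambda/\eta\le\delta.$$

Let $\bar x$ be the configuration of Proposition 2 with the same slider abscissae as $x$. Then $x-\bar x=O(A)$. The forces computed in Lemmas 1 and 2 show that $\nabla f(x)=O(A)$. By convexity, $f(x)-f(\bar x)=O(A^2)$.

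*Induction.* Now fix $\lambda$. As long as the preceding analysis applies, (24) gives

$$h_0^{-1}+s\le h_s^{-1}\le h_0^{-1}+3s.$$

Hence $h_s$ and $A_s^2$ lie between positive constant multiples of $1/(s+1)$, uniformly on $U$, and $h_s$ satisfies the upper bound in (22). For small $c$, the condition $\epsilon\le c(s+1)^{-7}$ implies $\epsilon\le A_s^{14}$. Lemma 3 then carries the induction forward, and (22) and (23) follow.

*General fields.* We use the familiar device of treating monomials as new variables (see Kerner 1981). Choose a polynomial field $\hat X$ within $\delta/3$ of $X$ on $K$, of degree at most $\bar k$, where $\bar k\ge1$. Introduce a variable $z_k$ for each multi-index $k$ with $1\le\deg k\le\bar k$. The variables of degree one are $u_1,\dots,u_N$.

For $\deg k\ge2$, fix a factorization of monomials $u^k=u^{k'}u_j$ and put $\Delta_k=z_k-z_{k'}u_j$. For $\Lambda\ge1$, define a quadratic field $Y$ as follows. Its $u$-components are those of $\hat X$, with each monomial $u^k$ replaced by $z_k$. Its other components are $Y_k=-\Lambda^{\deg k}\Delta_k$. Let

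$$K'=\{z:\ u\in K,\ |\Delta_k|\le\nu\text{ whenever }\deg k\ge2\}.$$

This set is compact and independent of $\Lambda$. Its interior contains the point $z^*$ with $z_k^*=(u^*)^k$. Fix $\nu>0$ so small that the $u$-components of $Y$ are within $\delta/3$ of $\hat X(u)$ on $K'$.

Apply the quadratic case to $Y$, $K'$ and $z^*$, with accuracy $\min\{\delta/3,\Lambda^{-\bar k}\}$. In a step from a point of $K'$, the variable $u_j$ changes by $O(h)$ and $z_{k'}$ changes by $O(h\Lambda^{\deg k-1})$, with constants independent of $\Lambda$. Hence

$$\Delta_k^+=(1-h\Lambda^{\deg k})\Delta_k+O(h\Lambda^{\deg k-1}),\qquad h\Lambda^{\deg k}\le1.$$

For large $\Lambda$ this gives $|\Delta_k^+|\le\nu$. So $z^s$ stays in $K'$ as long as its $u$-component stays in $K$. Distinguishing the sliders that correspond to $u_1,\dots,u_N$ finishes the proof. ∎

## 4. NONCONVERGENCE AND THE LOWER BOUND

We apply Theorem 1 to a quadratic field with an attracting circle, of the kind studied by Qin (1958). A facility *crosses the strip* $|\xi|<\alpha$ each time it passes, in any number of iterations, from $\xi\ge\alpha$ to $\xi\le-\alpha$ or back. We read $1/\epsilon$ as $\infty$ when $\epsilon=0$.

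**Theorem 2.** *There exist a fully chained planar instance with 12 existing and 14 suitably numbered new facilities, a nonempty open set $U$ of initial points, and constants $\alpha,c,C>0$ such that the following statements hold for the HAP and the GSHAP, from every $x^0\in U$.*

1. *For every $\epsilon\ge0$ and $s\ge1$, one fixed new facility crosses the strip $|\xi|<\alpha$ at least $c\log\min\{s,1/\epsilon\}-C$ times in the first $s$ iterations.*
2. *For $\epsilon=0$, every iterate is defined, linked facilities never coincide, and $f(x^s)-\min f\le C/(s+1)$. The sequence $\{x^s\}$ does not converge.*

**Proof.** Let $N=2$, $E(u)=u_1^2+u_2^2-1$, and

$$X(u)=\big(-u_2(2-u_1)-E(u),\;u_1(2-u_1)\big).$$

Then $\nabla E\cdot X=-2u_1E$. Let $\theta$ be the polar angle of $u$. On the unit circle, $\nabla\theta\cdot X=2-\cos\theta$. Since $\int_0^{2\pi}(2-\cos\theta)^{-1}d\theta=2\pi/\sqrt3$, the equation

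$$\psi'(\theta)=\frac{2\cos\theta-(4-2\sqrt3)}{2-\cos\theta}$$

has a $2\pi$-periodic solution $\psi$. Put $V=E\exp\psi(\theta)$. Then $\nabla V\cdot X=-k(u)V$, where

$$k(u)=2u_1-\psi'(\theta)\,\nabla\theta\cdot X$$

equals $4-2\sqrt3>1/2$ on the circle.

Choose $\nu>0$ so small that $K=\{u\ne0:|V(u)|\le\nu\}$ is a compact neighborhood of the circle on which

$$0.9\le\|u\|\le1.1,\qquad\tfrac14\le k(u)\le1,\qquad\tfrac34\le\nabla\theta\cdot X\le\tfrac72.$$

Apply the quadratic case of Theorem 1 with $u^*=(1,0)$ and a small $\delta\le0.01$. The instance has three pairs, six sensors and two sliders, which makes 14 new facilities.

For a step (22) from $u^s\in K$, Taylor's formula gives

$$V(u^{s+1})=(1-h_sk(u^s))V(u^s)+O(\delta h_s),$$

with a constant that depends only on $X$ and $K$. If $\delta$ is small, then $|V(u^{s+1})|\le\nu$. So $u^s$ stays in $K$ as long as the condition on $\epsilon$ in Theorem 1 holds. By the same expansion, each such step increases the polar angle by an amount between $h_s/2$ and $4h_s\le0.04$.

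By the lower bound on $h_s$, the point $u^s$ makes at least $c'\log t-C'$ full turns in the first $t$ such steps, where $c',C'>0$ are constants. During each turn, $u_1^s$ is above $0.8$ at some iterate and below $-0.8$ at another. By (23), the slider $B_1$ then crosses the strip $|\xi|<\eta/3$.

The condition on $\epsilon$ permits a number of steps of order $\epsilon^{-1/7}$, and it permits all steps when $\epsilon=0$. This proves statement 1 with $\alpha=\eta/3$.

For $\epsilon=0$ there are infinitely many crossings, so $\{x^s\}$ does not converge. The rest of statement 2 is contained in Theorem 1. ∎

**Corollary 1.** *On the instance of Theorem 2, there are constants $c,C>0$ such that, for every $x^0\in U$ and every $\epsilon>0$, the iterates of the HAP and of the GSHAP satisfy*

$$\sum_{s\ge0}\|x^{s+1}-x^s\|\ge c\log(1/\epsilon)-C.$$

**Proof.** Each crossing contributes at least $2\alpha$ to the sum. ∎

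The example also shows why the general theory for semialgebraic functions does not apply. That theory requires the gradient to be bounded by a constant multiple of the step. Here, for $\epsilon=0$, the steps are $O(1/s)$. By (20), however, the vertical forces on the members of pair $i$ add up to about $-2\lambda y_i$, which is of order $s^{-1/2}$.

In summary, the perturbation in the HAP is needed for the existence of a limit as well as for its optimality, and no bound on the path length holds uniformly in $\epsilon$. Our instances have exactly balanced weights and a continuum of optimal solutions. Nonuniqueness cannot be avoided in statement 2 of Theorem 2, because a bounded minimizing sequence converges when the minimizer is unique. We do not know whether Miehle's algorithm can fail to converge for generic data, or whether $\log(1/\epsilon)$ is the largest possible order in Corollary 1.
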